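# A prediction horizon for adaptive empirical Bayes predictive densities in normal sequence models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies adaptive predictive density estimation under Kullback–Leibler loss in a normal sequence model, when the future sample size $m$ is of larger order than the past sample size $n$. Consider two Sobolev ellipsoids with smoothness $\alpha<\beta$. We find an explicit horizon $m_*$, of order $(n^2/\log n)^{(2\alpha+1)/(4\alpha+1)}$, such that a normal predictive density can be asymptotically minimax on both ellipsoids if and only if $\limsup m/m_*\le1$. The mean and covariance matrix may depend on the data in any way. The same horizon holds for predictive densities with independent coordinates of any shape. For normal densities we also obtain the exact cost of adaptation beyond the horizon. Log-concave densities can attain both minimax rates when $m/m_*$ is unbounded if and only if $\alpha<1/2$. Finally, a blockwise version of the empirical Bayes density of Xu and Zhou adapts to all Sobolev ellipsoids if $m=n^{1+o(1)}$, and otherwise no normal, product or log-concave predictive density attains all the minimax rates.

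*AMS subject classifications:* primary 62C12; secondary 62C20, 62G20.

*Keywords:* Predictive density; Kullback–Leibler loss; Empirical Bayes; Adaptation; Constrained risk inequality; Signal detection.

## 1. Introduction

A predictive density must say where a future outcome will fall and how far off that guess may be. Empirical Bayes methods settle both questions by fitting a prior to the data and then treating it as known. The resulting densities are simple, and they are often almost as accurate as fully Bayesian ones. We ask how far ahead one can predict before this simplicity starts to cost accuracy.

Let the past and the future be independent given $\theta$, with

$$X\mid\theta\sim N_p(\theta,I_p/n),\qquad Y\mid\theta\sim N_p(\theta,I_p/m).\tag{1}$$

Write $r=n/m$ for the ratio of the future variance to the past variance. A predictive density $\hat p(y\mid x)$ is judged by its Kullback–Leibler (KL) risk

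$$R(\theta,\hat p)=E\,L\big(\theta,\hat p(\cdot\mid X)\big),\qquad L(\theta,q)=\int p(y\mid\theta)\log\frac{p(y\mid\theta)}{q(y)}\,dy.\tag{2}$$

Nonparametric regression leads to (1) with $\theta$ in a Sobolev ellipsoid [21,24],

$$\Theta(\alpha,B)=\Big\{\theta\in\mathbb R^p:\sum_i i^{2\alpha}\theta_i^2\le B\Big\},\qquad \alpha,B>0.$$

Put $\bar R(\hat p;\Theta)=\sup_{\theta\in\Theta}R(\theta,\hat p)$ and $R^*(\Theta)=\inf_{\hat p}\bar R(\hat p;\Theta)$. We call $\hat p$ *asymptotically minimax* on $\Theta$ if $\bar R(\hat p;\Theta)\sim R^*(\Theta)$, and *rate optimal* if $\bar R(\hat p;\Theta)=O(R^*(\Theta))$. **In all asymptotic statements, $n\to\infty$, $m/n\to\infty$ and $p\ge m$, and the smoothness and radius of each ellipsoid are fixed.**

We consider three classes of procedures. We call $\hat p$ *normal*, *product* or *log-concave* if every $\hat p(\cdot\mid x)$ is, respectively, a normal density, a product of $p$ univariate densities, or a log-concave density. The dependence on $x$ is unrestricted. Plugging in a fitted prior gives a normal predictive density if that prior is normal, a product density if it has independent coordinates, and a log-concave density if it is log-concave. Lower bounds for these classes therefore hold however the prior is fitted.

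Bayesian predictive densities under shrinkage priors were developed by Komaki [11] and George et al. [6]. Xu and Zhou [22] introduced normal empirical Bayes counterparts of James–Stein form. They gave an oracle inequality with a dimension-free remainder, of order $r^{-3}$ as $r\to0$, and suggested using their densities for adaptive minimax prediction. Mukherjee and Johnstone [16] gave another oracle inequality with a remainder of the same order. They also showed that normal densities with diagonal covariance are suboptimal on sparse sets; see also [17].

On a known ellipsoid, in contrast, normality costs nothing asymptotically. Xu and Liang [21] proved this for $m=O(n)$. For an unknown Sobolev ellipsoid and fixed $r$, Yano and Komaki [24] achieved exact adaptation with a blockwise Stein prior, whose predictive density lies outside the three classes. To our knowledge, no obstruction to adaptation over Sobolev ellipsoids was known for any of these classes.

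Our results have a parallel in the theory of confidence sets. A point estimator can adapt to smoothness without knowing its own error. An honest confidence ball has to know that error, and its ability to adapt is limited by the difficulty of detecting a rough signal [2,14,19,20]. A normal predictive density also commits to a spread, so it meets a similar obstacle once the future is precise enough to reveal signals that the past cannot detect. For two ellipsoids with smoothness $\alpha<\beta$, we show that this happens at a horizon

$$m_*\asymp(n^2/\log n)^{(2\alpha+1)/(4\alpha+1)}.\tag{3}$$

Our lower bounds use the constrained risk method of Brown and Low [1], and the logarithm in (3) arises as it does in adaptive estimation of a quadratic functional [4]. The sharp constant comes from Ermakov's extremal problem for signal detection [5]; see [9,10] for expositions. The new step is to turn the shape of a predictive density into a constraint of this kind and to match the resulting bound exactly.

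Section 2 evaluates the minimax risk and defines a blockwise empirical Bayes density. Section 3 proves finite-sample constrained risk inequalities for the three classes. Section 4 gives the exact cost of adapting to two ellipsoids with a normal predictive density. Section 5 locates the horizon and shows that the blockwise density reaches it on the scale of exponents. Section 6 discusses the scope of the results.

## 2. The minimax risk and the empirical Bayes predictive densities

The KL loss is unchanged by rescaling. From now on we put $\mu=\sqrt m\,\theta$ and $Z=\sqrt nX$, and write $Y$ for $\sqrt m\,Y$. Thus

$$Z\sim N_p(\sqrt r\mu,I_p),\qquad Y\sim N_p(\mu,I_p),$$

and $\mu\in\Theta(\alpha,B)$ means $\sum i^{2\alpha}\mu_i^2\le mB$.

For $w\in(0,1]^p$, let $q_w$ be the density with independent $N(0,1/w_i)$ coordinates. Its loss is

$$L(\mu,q_w)=\sum_if(w_i)+\frac12\sum_iw_i\mu_i^2,\qquad f(w)=\tfrac12(w-1-\log w).\tag{4}$$

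Set $w_i(\alpha,S)=\min\{1,(i/S)^{2\alpha}\}$ for $S>0$. Since $f$ decreases on $(0,1]$,

$$\sum_if\big(w_i(\alpha,S)\big)\le S\int_0^1f(x^{2\alpha})\,dx=c_\alpha S,\qquad c_\alpha=\frac{2\alpha^2}{2\alpha+1}.\tag{5}$$

Therefore

$$\bar R\big(q_{w(\alpha,S)};\Theta(\alpha,B)\big)\le c_\alpha S+\tfrac12mBS^{-2\alpha}.\tag{6}$$

The right side has minimum value $\alpha T$, attained at $S=T$, where

$$T=T(\alpha,B)=\Big(\frac{2\alpha+1}{2\alpha}\,mB\Big)^{1/(2\alpha+1)}.\tag{7}$$

The first lemma shows that this bound is sharp. It is the long-horizon version of the results in [21,24], and its proof uses Pinsker's truncated normal prior [18] and the mutual information method of [7].

**Lemma 1.** *There is a prior $\pi^*$ on $\Theta(\alpha,B)$, with $\mu_i=0$ unless $\sqrt T<i\le T$, under which the minimal Bayes risk for predicting $(Y_i)_{i\le T}$ from $Z$ is at least $(1-o(1))\alpha T$. Consequently $R^*(\Theta(\alpha,B))\sim\alpha T$.*

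**Proof.** See Appendix. □

On a block $I$ of $d$ coordinates, the marginal maximum likelihood version of the Xu–Zhou density is

$$N_d\big(\lambda Z_I/\sqrt r,\ (1+\lambda/r)I_d\big),\qquad\lambda=\big(1-d/\|Z_I\|^2\big)_+.\tag{8}$$

We use weakly geometric blocks, as in [3,24]. Let $a_1=1$ and $a_{j+1}=a_j+\max\{4,\lfloor a_j/\log m\rfloor\}$. Define $\hat p_{EB}$ by applying (8) independently to every block $a_j\le i<a_{j+1}$ with $a_{j+1}\le m$, and by using $N(0,1)$ for the remaining coordinates.

**Lemma 2.** *For every $\alpha,B>0$,*

$$\bar R\big(\hat p_{EB};\Theta(\alpha,B)\big)\le(1+o(1))\alpha T+O(r^{-2}\log^2m).$$

**Proof.** See Appendix. □

**Remark 1.** Without a shape restriction, adaptation to two ellipsoids is free at every horizon. The average of their two densities $q_w$ has a loss that exceeds the smaller of the two losses by at most $\log2$. This mixing argument is standard; see, for example, [23]. The lower bounds below are thus due entirely to the shape of the predictive density.

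## 3. Constrained risk inequalities

We first show that a density in any of the three classes, if it fits well at the origin, must fit badly at a typical point of a large enough hyperrectangle.

**Lemma 3.** *Let $q$ be a density on $\mathbb R^d$ with $L(0,q)\le\ell<\infty$. Let $t_i>0$, and let $\mu_i\in\{-\sqrt{t_i},\sqrt{t_i}\}$ be independent with means $u_i\sqrt{t_i}$, where $|u_i|<1$. Let $0<\delta\le1/2$.*

(i) *If $q$ is normal, then*
$$EL(\mu,q)\ge\tfrac12\sum t_i(1-u_i^2)-\|t\|_2\sqrt\ell.$$

(ii) *If $q$ is a product density, then*
$$EL(\mu,q)\ge\tfrac12(1-\delta)\|t\|_1-e^{1/\delta+\|t\|_\infty/2}\sqrt{d\ell}.$$

(iii) *If $q$ is log-concave, then*
$$EL(\mu,q)\ge\tfrac12\sum\sqrt{t_i}\,(1-|u_i|)-d-\delta(d+\|t\|_1)-\ell/\delta.$$

**Proof.** See Appendix. □

A predictive density can escape these bounds only by detecting that $\mu\ne0$. Let $t\in[0,\infty)^p$ have $d$ nonzero entries, and let $\pi_t$ give independent fair signs to $\mu_i=\pm\sqrt{t_i}$. The difficulty of detection is governed by

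$$D=\tfrac14r^2\|t\|_2^2,\qquad\eta=r\|t\|_\infty.$$

**Theorem 1.** *Suppose that $\eta\le1$. For $\ell,s>0$ and $0<\delta\le1/2$, put*

$$\rho=\sqrt{2\eta}+e^{(1+8\eta)D+s}\,\frac{R(0,\hat p)}{\ell}+\frac{8D}{s^2}.$$

*Then $\int R(\mu,\hat p)\,\pi_t(d\mu)$ is at least*

(i) $\frac12(1-\rho)\|t\|_1-\|t\|_2\sqrt\ell$, *if $\hat p$ is normal;*

(ii) $\frac12(1-\rho-\delta)\|t\|_1-e^{1/\delta+\|t\|_\infty/2}\sqrt{d\ell}$, *if $\hat p$ is a product density;*

(iii) $\frac12(1-\rho)\sum\sqrt{t_i}-d-\delta(d+\|t\|_1)-\ell/\delta$, *if $\hat p$ is log-concave.*

*The bounds remain valid if $\hat p$ also uses an auxiliary random variable that is independent of $(Z,Y)$ and whose law does not depend on $\mu$.*

**Proof.** Replace $\hat p$ by its marginal on the $d$ coordinates with $t_i>0$. This does not increase the loss. It also preserves each class, by Prékopa's theorem in the log-concave case. Let $F$ be the event that $L(0,\hat p(\cdot\mid Z))>\ell$. Markov's inequality gives $P_0(F)\le R(0,\hat p)/\ell$.

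Let $P_t$ be the law of the data when $\mu\sim\pi_t$, and put $a_i=\sqrt{rt_i}\le1$. Then

$$\Lambda=\log\frac{dP_t}{dP_0}=\sum_i\big\{\log\cosh(a_iZ_i)-a_i^2/2\big\}.$$

By symmetry, we may compute the law of $\Lambda$ under $P_t$ by taking independent $Z_i\sim N(a_i,1)$. For all real $x$ we have $\log\cosh x\le x^2/2-x^4/12+x^6/45$. Since $EZ_i^2=1+a_i^2$, $EZ_i^4\ge3$ and $EZ_i^6\le76$,

$$E\Lambda\le\sum_i(a_i^4/4+2a_i^6)\le(1+8\eta)D.$$

The Gaussian Poincaré inequality gives

$$\operatorname{Var}\Lambda\le\sum_ia_i^2E\tanh^2(a_iZ_i)\le2\sum_ia_i^4=8D.$$

Splitting $F$ according to whether $\Lambda\le(1+8\eta)D+s$ and using Chebyshev's inequality, we obtain

$$P_t(F)\le e^{(1+8\eta)D+s}P_0(F)+8D/s^2\le\rho-\sqrt{2\eta}.$$

Given the data, the $\mu_i$ are independent with means $u_i\sqrt{t_i}$, where $u_i=\tanh(a_iZ_i)$. Moreover $Eu_i^2\le E|u_i|\le\sqrt{2\eta}$. Apply Lemma 3 to the posterior on $F^c$, bound the loss below by zero on $F$, and take expectations. An auxiliary variable changes neither the likelihood ratio nor the posterior. □

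In every application we shall verify that, for some sequence $\Gamma\to\infty$,

$$\eta\to0,\qquad R(0,\hat p)\le\ell e^{-\Gamma},\qquad\limsup D/\Gamma<1.\tag{9}$$

The choice $s=\Gamma^{3/4}$ then gives $\rho\to0$.

## 4. The exact cost of adaptation for normal predictive densities

Fix $0<\alpha<\beta$ and $B,B_0>0$. Write

$$\Theta=\Theta(\alpha,B),\quad\Theta_0=\Theta(\beta,B_0),\quad T=T(\alpha,B),\quad T_0=T(\beta,B_0),$$

and note that $T_0=o(T)$. Define

$$\kappa=\log\frac{n^{2/(4\alpha+1)}}{T_0}.$$

When $\kappa>0$, also define

$$K=\Big\{\frac{(2\alpha+1)(4\alpha+1)B^2n^2}{2\kappa}\Big\}^{1/(4\alpha+1)},\qquad H=\frac{4\alpha+1}{2}\,mBK^{-2\alpha}.\tag{10}$$

The proof will show that $e^{-\kappa}$ is roughly the false alarm probability that a procedure can afford on $\Theta_0$. The quantity $2H$ is the largest value of $\|\mu\|^2$ that can go undetected in $\Theta$ at that level. Every sequence $m=m_n$ has a subsequence to which one of the following two cases applies.

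**Theorem 2.** *Let*

$$A=\begin{cases}\max\{\alpha T,H\}&\text{(a) if }\kappa\to\infty,\\[2pt]\frac12mBT_0^{-2\alpha}&\text{(b) if }\kappa\text{ is bounded above.}\end{cases}$$

*Every normal predictive density that is asymptotically minimax on $\Theta_0$ satisfies*

$$\bar R(\hat p;\Theta)\ge(1-o(1))A.$$

*Conversely, there is a normal predictive density with diagonal covariance that is asymptotically minimax on $\Theta_0$ and has $\bar R(\hat p;\Theta)\sim A$. In case* (a), *the lower bound requires only that $R(0,\hat p)=O(T_0)$.*

**Proof.** In case (a) we have $\kappa=O(\log n)$, $\kappa=o(K)$ and $\log(K/T_0)\sim\kappa$. Put

$$g_i=\big(1-(i/K)^{2\alpha}\big)_+,\qquad V=\frac{8\alpha^2K}{(2\alpha+1)(4\alpha+1)},\qquad h=\frac{(2\alpha+1)H}{\alpha K}.$$

Comparison with integrals gives $\sum_{i\ge1}g_i^2\le V$ and

$$h\sum_{i\ge1}g_i\sim2H,\qquad h\sum_{i\ge1}i^{2\alpha}g_i\sim mB,\qquad\sum_{i\ge1}g_i^2\sim V.\tag{11}$$

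Substitution in (10) gives

$$\tfrac14r^2h^2V=\kappa,\qquad2r^{-1}\sqrt{V\kappa}=4\alpha mBK^{-2\alpha}.\tag{12}$$

*Step 1: the lower bound in case* (a). By Lemma 1, it suffices to treat those $n$ for which $H\ge\alpha T$. For these, $K=O(T)=o(p)$.

Fix $\epsilon\in(0,1)$ and take $t_i=(1-\epsilon)hg_i$ and $\ell=K/\kappa$. By (11) and (12), $\pi_t$ is eventually supported in $\Theta$, and

$$\|t\|_1\sim2(1-\epsilon)H,\qquad D\sim(1-\epsilon)^2\kappa,\qquad\eta\le2\sqrt{\kappa/V}\to0.$$

Since $R(0,\hat p)=O(T_0)$, condition (9) holds with some $\Gamma\sim\kappa$. Also $\|t\|_2\sqrt\ell\le hK/\sqrt\kappa=o(H)$. Theorem 1(i) gives $\bar R(\hat p;\Theta)\ge(1-\epsilon-o(1))H$, and $\epsilon$ is arbitrary.

*Step 2: the upper bound in case* (a). We choose between two densities by a test. Let

$$w^0=w(\beta,T_0),\qquad S=\min\{T,\kappa K\},\qquad w_i^1=\min\{w_i^0,w_i(\alpha,S)\}.$$

Since $f(w_i^1)\le f(w_i^0)+f(w_i(\alpha,S))$, equations (4) and (5) give

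$$L(\mu,q_{w^0})\le\beta T_0,\qquad L(\mu,q_{w^1})\le\beta T_0+c_\alpha\kappa K\qquad\text{on }\Theta_0,\tag{13}$$

$$L(\mu,q_{w^1})\le c_\beta T_0+\alpha T+\tfrac12mB(\kappa K)^{-2\alpha}\le(1+o(1))A\qquad\text{on }\Theta.\tag{14}$$

Put $b_i=w_i^0g_i\in[0,1]$ and

$$Q=r^{-1}\sum_ib_i(Z_i^2-1),\qquad M=EQ=\sum_ib_i\mu_i^2.$$

On $\Theta_0$ we have $M\le M_0:=mB_0T_0^{-2\beta}=O(T_0)$. With $x=\kappa+2\log\kappa$, define

$$\tau=M_0+2r^{-1}\big\{\sqrt{(V+2rM_0)x}+x\big\}=M_0+(1+o(1))\,4\alpha mBK^{-2\alpha},$$

where the last equality uses (12). Let $\hat p=q_{w^1}$ if $Q>\tau$, and $\hat p=q_{w^0}$ otherwise.

The noncentral chi-square moment generating function gives

$$\log Ee^{sr(Q-M)}\le\frac{s^2(V+2rM)}{1-2s},\qquad0<s<\tfrac12.$$

The Chernoff bound, optimized as in [12], yields

$$P\big\{r(Q-M)>2\sqrt{(V+2rM)x}+2x\big\}\le e^{-x}.$$

Hence $P(Q>\tau)\le e^{-x}$ on $\Theta_0$. By (13),

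$$\bar R(\hat p;\Theta_0)\le\beta T_0+c_\alpha\kappa Ke^{-x}=\beta T_0+O(T_0/\kappa),$$

so $\hat p$ is asymptotically minimax on $\Theta_0$.

Now let $\mu\in\Theta$. Since $w_i^0\le b_i+(i/K)^{2\alpha}$,

$$L(\mu,q_{w^0})\le c_\beta T_0+\tfrac12(M+mBK^{-2\alpha})\le H+o(A)+\tfrac12(M-\tau)_+.$$

Combining this with (14) gives

$$R(\mu,\hat p)\le(1+o(1))A+\tfrac12(M-\tau)_+P(Q\le\tau).$$

Put $\Delta=M-\tau$ and $\sigma^2=2V/r^2+4\tau/r$. Then $\operatorname{Var}Q\le\sigma^2+4\Delta/r$. If $\Delta>0$, Chebyshev's inequality gives

$$\Delta P(Q\le\tau)\le\min\{\Delta,\ \sigma^2/\Delta+4/r\}\le\sigma+4/r.$$

By (12), $\sqrt V/r=O(H/\sqrt\kappa)$, and in particular $1/r=o(H)$. Since $\tau=O(A)$, we get $\sigma+4/r=o(A)$. All these bounds are uniform over $\Theta$.

*Step 3: the upper bound in case* (b). The density $q_{w^0}$ is asymptotically minimax on $\Theta_0$. Since $w_i^0\le(i/T_0)^{2\alpha}$, its loss on $\Theta$ is at most $c_\beta T_0+A$, and $T_0=o(A)$.

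*Step 4: the lower bound in case* (b). Split each vector after coordinate $k=\lfloor T_0\rfloor$, writing $\mu=(\mu',\mu'')$ and similarly for $Z$ and $Y$. Draw $\mu'$ from the prior $\pi^*$ of Lemma 1 for $\Theta_0$. The chain rule for KL divergence gives

$$\int R\big((\mu',\mu''),\hat p\big)\,\pi^*(d\mu')=R'(\mu'')+R''(\mu'').$$

Here $R'\ge0$ is the average risk of the marginal density of $Y'$, and $R''$ is that of the conditional density of $Y''$ given $Y'$. This conditional density is a normal predictive density for $Y''$, based on $Z''$ and on the auxiliary variable $(Z',Y')$.

At $\mu''=0$, the left side is at most $(1+o(1))\beta T_0$, while $R'(0)\ge(1-o(1))\beta T_0$ by Lemma 1. Thus $R''(0)=o(T_0)$, and we can choose $\ell=o(T_0)$ with $R''(0)=o(\ell)$.

Fix $\epsilon\in(0,1)$, let $d=\lfloor\epsilon T_0\rfloor$, and take

$$t_i=\frac{(1-\epsilon)mB}{d(k+d)^{2\alpha}}\quad\text{for }k<i\le k+d,$$

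with $t_i=0$ otherwise. On the support of $\pi^*$ we have $\sum_{i\le k}i^{2\alpha}\mu_i^2\le T_0^{\alpha-\beta}mB_0=o(m)$. So $\pi^*\otimes\pi_t$ is eventually supported in $\Theta$.

Moreover $D=O(n^2T_0^{-4\alpha-1})=O(1)$ and $\eta=2\sqrt{D/d}\to0$. Thus (9) holds for $R''$. Also $\|t\|_2\sqrt\ell=\|t\|_1\sqrt{\ell/d}=o(\|t\|_1)$. Theorem 1(i) gives

$$\bar R(\hat p;\Theta)\ge(1-o(1))(1-\epsilon)(1+\epsilon)^{-2\alpha}A.$$

Letting $\epsilon\to0$ completes the proof. □

**Examples.** Let $\alpha=1$, $\beta=2$ and $m\sim n^\gamma$. The minimax risk on $\Theta$ is of order $m^{1/3}$.

(i) If $1<\gamma<6/5$, then $A\sim R^*(\Theta)$, and adaptation is free.

(ii) If $6/5\le\gamma<2$, then $A\asymp m(\log n/n^2)^{2/5}$. The risk is set by the signals that the past fails to detect.

(iii) If $\gamma\ge2$, then $A\asymp m^{3/5}$. To first order, no normal procedure that is asymptotically minimax on $\Theta_0$ improves on $q_{w^0}$, which ignores both the data and the rougher ellipsoid.

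## 5. The prediction horizon

Let $K_*$ be the value of $K$ in (10) when $\kappa$ is replaced by

$$\kappa_*=\frac{4(\beta-\alpha)}{(4\alpha+1)(2\beta+1)}\log n.$$

Define the *horizon*

$$m_*=\frac{2\alpha}{(2\alpha+1)B}\Big(\frac{2\alpha+1}{4\alpha+1}\Big)^{(2\alpha+1)/(2\alpha)}K_*^{2\alpha+1}.\tag{15}$$

It has the order stated in (3). For $\alpha=1$, $\beta=2$ and $B=1$, it is about $3.12\,(n^2/\log n)^{3/5}$.

**Theorem 3.** *Let $\Theta$ and $\Theta_0$ be as in Section 4.*

(i) *A normal predictive density that is asymptotically minimax on both $\Theta$ and $\Theta_0$ exists if and only if $\limsup m/m_*\le1$. One that is rate optimal on both exists if and only if $m=O(m_*)$.*

(ii) *Both statements hold with "product" in place of "normal".*

(iii) *A log-concave predictive density that is rate optimal on both exists if and only if $\alpha<1/2$ or $m=O(m_*)$.*

**Proof.** Whenever $\kappa>0$, equations (7), (10) and (15) give

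$$\frac H{\alpha T}=\Big(\frac m{m_*}\Big)^{2\alpha/(2\alpha+1)}\Big(\frac\kappa{\kappa_*}\Big)^{2\alpha/(4\alpha+1)}.\tag{16}$$

If $m=O(m_*)$, then $\kappa\asymp\kappa_*$. If $m\asymp m_*$, then $\kappa\sim\kappa_*$.

*Sufficiency up to the horizon.* The procedure of Theorem 2(a) belongs to all three classes. By (16), it is rate optimal on both ellipsoids when $m=O(m_*)$. It is asymptotically minimax on both when $\limsup m/m_*\le1$.

*Necessity of the constant.* Suppose that $m/m_*\to c\in(1,\infty)$ along a subsequence. Then $H/(\alpha T)$ has a finite limit greater than one, and Theorem 2 settles the normal case.

For product densities, repeat Step 1 with Theorem 1(ii). Now $K\asymp T\asymp H$, so $\|t\|_\infty\le h=O(1)$ and $\sqrt{d\ell}\le K/\sqrt\kappa=o(H)$. Letting $\delta,\epsilon\to0$ after $n\to\infty$ again gives $\bar R(\hat p;\Theta)\ge(1-o(1))H$.

*Necessity of the order.* Suppose that $m/m_*\to\infty$ along a subsequence. Along it, $r^2T=o(\log n)$. Let $\hat p$ be rate optimal on $\Theta_0$, so that $R(0,\hat p)=O(T_0)$. Fix $\epsilon\in(0,1)$ and take

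$$t_i=\frac{mB\,i^{-2\alpha-1}}{\log(1/\epsilon)}=\frac{2\alpha}{2\alpha+1}\,\frac{(T/i)^{2\alpha+1}}{\log(1/\epsilon)}\quad\text{for }\lceil\epsilon T\rceil<i\le T,$$

with $t_i=0$ otherwise. Then $\pi_t$ is supported in $\Theta$, $\|t\|_\infty=O(1)$ and $D=o(\log n)$. With $\ell=T/\log m$, condition (9) holds for some $\Gamma\asymp\log m$.

Apply Theorem 1, letting $n\to\infty$ and then $\delta\to0$. For normal and product densities we obtain

$$\liminf\frac{\bar R(\hat p;\Theta)}T\ge\frac{\epsilon^{-2\alpha}-1}{2(2\alpha+1)\log(1/\epsilon)}.$$

If $\alpha\ge1/2$, then $\sqrt{t_i}\ge(T/i)\{2\log(1/\epsilon)\}^{-1/2}$ on the support. For log-concave densities we then obtain

$$\liminf\frac{\bar R(\hat p;\Theta)}T\ge\frac12\sqrt{\frac{\log(1/\epsilon)}2}-1.$$

Both bounds diverge as $\epsilon\to0$, so $\hat p$ is not rate optimal on $\Theta$.

*A log-concave construction for $\alpha<1/2$.* Let $I_j=\{i:2^j\le i<2^{j+1}\}$ for $0\le j\le J=\lfloor\log_2T\rfloor$. Put $z_i=\sqrt{w_i^0}\,y_i$ and

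$$q(y)=C^{-1}q_{w^0}(y)\exp\Big\{\frac12\sum_{j=0}^J\big(\|z_{I_j}\|-2^{1+j/2}\big)_+^2\Big\},$$

where $C$ is the normalizing constant. In $-\log q_{w^0}$, this replaces each $\|z_{I_j}\|^2/2$ by Huber's function [8] of $\|z_{I_j}\|$. That function is convex, increasing, bounded above by $\|z_{I_j}\|^2/2$, and Lipschitz with constant $2^{1+j/2}$. In particular $q$ is log-concave.

For $G\sim N_d(0,I_d)$, the concentration bound $P(\|G\|>\sqrt d+x)\le e^{-x^2/2}$ gives

$$E\exp\big\{\tfrac12(\|G\|-2\sqrt d)_+^2\big\}\le1+\int_0^\infty xe^{x^2/2-(x+1)^2/2}\,dx<2.$$

Hence $C\le2^{J+1}$. Since $q\ge q_{w^0}/C$, the density $q$ is asymptotically minimax on $\Theta_0$.

On $\Theta$ we have $\|\mu_{I_j}\|\le\sqrt{mB}\,2^{-j\alpha}$. The Lipschitz property gives

$$\begin{aligned}L(\mu,q)&\le L(0,q_{w^0})+\log C+\sum_{j=0}^J2^{1+j/2}\|\mu_{I_j}\|+\frac12\sum_{i>T}\mu_i^2\\&=O\big(T_0+\log T+\sqrt m\,T^{1/2-\alpha}+mT^{-2\alpha}\big)=O(T).\end{aligned}$$

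The condition $\alpha<1/2$ was used to sum the geometric series. □

We can now determine when a whole range of smoothness can be handled at once.

**Corollary 1.** *Let $0<\bar\alpha\le\infty$. The following are equivalent.*

(a) $\limsup\dfrac{\log m}{\log n}\le1+\dfrac1{4\bar\alpha+1}$, *where the right side is $1$ if $\bar\alpha=\infty$.*

(b) *$\hat p_{EB}$ is asymptotically minimax on every $\Theta(\alpha,B)$ with $0<\alpha<\bar\alpha$ and $B>0$.*

(c) *Some normal or product predictive density is rate optimal on each of these ellipsoids.*

*If $\bar\alpha>1/2$, log-concave densities may also be allowed in* (c).

**Proof.** Under (a), $r^{-2}\log^2m=o(m^{1/(2\alpha+1)})$ for each $\alpha<\bar\alpha$. So (b) follows from Lemmas 1 and 2, and (b) implies (c).

If (a) fails, choose $\alpha<\beta<\bar\alpha$ such that $1+1/(4\alpha+1)<\limsup\log m/\log n$. If $\bar\alpha>1/2$, we may also take $\alpha\ge1/2$. Then $m/m_*$ is unbounded, and Theorem 3 shows that (c) fails. □

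## 6. Discussions

We have determined how far the adaptive program proposed in [22] can be carried in the Sobolev sequence model. For $m\sim n^\gamma$, a blockwise oracle remainder of order $r^{-3}$ guarantees adaptation at smoothness $\alpha$ when $\gamma<1+1/(6\alpha+2)$. Lemma 2 extends this to $\gamma<1+1/(4\alpha+1)$. Theorem 3 shows that the second range cannot be enlarged by any normal or product procedure that is also rate optimal on a smoother ellipsoid.

Beyond the horizon, the gap between selecting a normal prior and averaging over normal priors can be a power of $m$. In Example (iii), an average of two normal densities has maximum risk of order $m^{1/3}$ on $\Theta$. Any single normal density that matches it to first order on $\Theta_0$ has maximum risk of order at least $m^{3/5}$ on $\Theta$, however it is fitted.

Our results concern the joint density of the whole future vector, and the product class refers to the coordinates that define the ellipsoids. The exact cost in Theorem 2 is proved for normal densities only. For product and log-concave densities, we have determined when the minimax rate is lost, but not the size of the loss.

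## Appendix

This Appendix contains the proofs of Lemmas 1–3.

**Proof of Lemma 1.** Let $\epsilon=T^{-1/4}$. Under $\pi$, let the $\mu_i$ be independent $N(0,s_i)$, where

$$s_i=(1-\epsilon)\{(T/i)^{2\alpha}-1\}\quad\text{for }\sqrt T<i\le T,$$

and $s_i=0$ otherwise. Write $\Theta=\Theta(\alpha,B)$. The sum $\sum i^{2\alpha}\mu_i^2$ has mean at most $(1-\epsilon)mB$ and variance at most $2T^{4\alpha+1}=O(m^2/T)$. Hence $\pi(\Theta^c)=O(T^{-1/2})$. Let $\pi^*$ be $\pi$ conditioned on $\Theta$.

By concavity of the logarithm, the mutual information under $\pi$ satisfies

$$I_\pi(\mu;Y)=\frac12\sum_i\log(1+s_i)\ge(1-\epsilon)\alpha\sum_{\sqrt T<i\le T}\log(T/i)=(1-o(1))\alpha T.$$

Under any prior, the mutual information is at most the average loss of any fixed density. Conditioning on the indicator of $\Theta$ therefore gives, with $w=w(\alpha,T)$,

$$I_\pi(\mu;Y)\le\log2+I_{\pi^*}(\mu;Y)+E_\pi\big[L(\mu,q_w)1_{\Theta^c}\big].$$

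Since $w_is_i\le1$, we have $E_\pi L(\mu,q_w)^2=O(T^2)$. The last term is thus $o(T)$ by the Cauchy–Schwarz inequality, and $I_{\pi^*}(\mu;Y)\ge(1-o(1))\alpha T$.

The coordinates beyond $T$ are independent noise. So the minimal Bayes risk for predicting $(Y_i)_{i\le T}$ is

$$I_{\pi^*}(\mu;Y\mid Z)\ge I_{\pi^*}(\mu;Y)-I_{\pi^*}(\mu;Z).$$

Applying (6) with $n$ in place of $m$ gives $I_{\pi^*}(\mu;Z)\le\alpha Tr^{1/(2\alpha+1)}=o(T)$. This proves the first assertion. The second follows from it and (6). □

**Proof of Lemma 2.** We first show that, on one block with $d\ge4$ and for $r\le1$, the risk of (8) is at most

$$\frac d2\log\Big(1+\frac{\|\mu\|^2}d\Big)+\frac{16}{r^2}.\tag{17}$$

Drop the block index, and put $\nu=\sqrt r\mu$ and $W=\|\lambda Z-\nu\|^2/d$. Using $\log x\le x-1$ with $x=(\lambda+r)/(W+r)$, we bound the loss by

$$\frac d2\Big\{\log\frac{\lambda+r}r+\frac{W+r}{\lambda+r}-1\Big\}\le\frac d2\log\Big(1+\frac Wr\Big)+\frac{d(W-\lambda)^2}{2r^2}.\tag{18}$$

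Taking the positive part does not increase the quadratic risk of a James–Stein estimator [13, Chapter 5]. Stein's identity and Jensen's inequality then give

$$dEW\le d-d(d-4)E\|Z\|^{-2}\le d-\frac{d(d-4)}{d+\|\nu\|^2}\le4+\|\nu\|^2.$$

By concavity, the first term on the right of (18) has mean at most $\frac d2\log(1+\|\mu\|^2/d)+2/r$.

For the second term, put $\xi=Z-\nu$ and $\Delta=d(W-\lambda)$. Let $\zeta\sim N(0,1)$ be the component of $\xi$ along $\nu$, using any fixed direction if $\nu=0$. Then $\|\nu\|\le\|Z\|+|\zeta|$. If $\|Z\|^2\ge d$, then

$$\Delta=\Big(1-\frac{2d}{\|Z\|^2}\Big)(\|\xi\|^2-d)-\frac{2d\|\nu\|\zeta}{\|Z\|^2}.$$

If $\|Z\|^2<d$, then

$$0\le\Delta=\|\nu\|^2\le d-\|\xi\|^2+2\|\nu\||\zeta|.$$

In either case $|\Delta|\le\big|\|\xi\|^2-d\big|+2\sqrt d\,|\zeta|+2\zeta^2$. Hence

$$E\Delta^2\le(\sqrt{2d}+2\sqrt d+2\sqrt3)^2\le28d,$$

and (17) follows.

There are $O(\log^2m)$ blocks, and for large $m$ they cover all $i\le T$. The first term of (17) is the minimum of $df(w)+w\|\mu\|^2/2$ over $0<w\le1$. On block $j$, bound this minimum by taking $w=w_{a_j}(\alpha,T)$. The coordinates outside the blocks have $w=1$.

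Every coordinate $i$ then has weight at most $(i/T)^{2\alpha}$. So the quadratic terms total at most $\frac12mBT^{-2\alpha}$ on $\Theta(\alpha,B)$.

For $i$ in block $j$ we have $a_j\ge(i-4)/(1+1/\log m)$. By (5), the terms involving $f$ total at most

$$4f(T^{-2\alpha})+c_\alpha T(1+1/\log m).$$

The two totals add to $(1+o(1))\alpha T$, and the remainders in (17) add to $O(r^{-2}\log^2m)$. □

**Proof of Lemma 3.** (i) Let $q$ have mean $a$ and precision matrix $\Omega$. Then

$$L(\mu,q)=\tfrac12(\operatorname{tr}\Omega-d-\log\det\Omega)+\tfrac12(\mu-a)^\top\Omega(\mu-a),$$

and both terms are nonnegative. At $\mu=0$, Hadamard's determinant inequality gives

$$\ell\ge\sum_if(\Omega_{ii})\ge\frac14\sum_i(1-\Omega_{ii})_+^2.$$

Since the $\mu_i$ are independent with variances $t_i(1-u_i^2)$,

$$EL(\mu,q)\ge\frac12\sum_i\Omega_{ii}t_i(1-u_i^2)\ge\frac12\sum_it_i(1-u_i^2)-\frac12\sum_it_i(1-\Omega_{ii})_+.$$

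The Cauchy–Schwarz inequality finishes the proof.

(ii) Write $q=\prod q_i$ and $\ell_i=L(0,q_i)$, so that $\sum\ell_i\le\ell$. Fix $\mu_i=\pm\sqrt{t_i}$ and put

$$g(y)=\min\{\mu_iy-t_i/2,\ t_i/2+1/\delta\}.$$

For $Y_i\sim N(\mu_i,1)$, the variable $\mu_iY_i-t_i/2$ is $N(t_i/2,t_i)$. The bound $(x-1/\delta)_+\le\delta x^2/4$ therefore gives $Eg(Y_i)\ge t_i/2-\delta t_i/4$.

The integral of $e^g$ against the standard normal density is at most one. By Pinsker's inequality,

$$\int e^gq_i\le1+e^{t_i/2+1/\delta}\sqrt{\ell_i/2}.$$

The variational formula for KL divergence now gives

$$L(\mu_i,q_i)\ge Eg(Y_i)-\log\int e^gq_i\ge\tfrac12(1-\delta)t_i-e^{t_i/2+1/\delta}\sqrt{\ell_i}.$$

Sum over $i$ and use $\sum\sqrt{\ell_i}\le\sqrt{d\ell}$.

(iii) We interpolate along a monotone map, as in displacement convexity [15]. Write $q=e^{-U}$. The function $U$ is convex and bounded below, and it is finite everywhere because $L(0,q)<\infty$. Let $G\sim N_d(0,I_d)$ have differential entropy $e_0$. For each fixed $\mu$,

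$$L(\mu,q)=EU(\mu+G)-e_0.$$

Put $c_i=\sqrt{t_i}(1-|u_i|)$ and

$$\psi_i(x)=u_i\sqrt{t_i}+c_i\{2\Phi(x)-1\},$$

where $\Phi$ is the standard normal distribution function. Let $\psi(G)$ have coordinates $\psi_i(G_i)$. These are independent, lie in $[-\sqrt{t_i},\sqrt{t_i}]$, and have the same means as the $\mu_i$. We can therefore couple $\mu$ with $\psi(G)$ so that $E\{\mu\mid\psi(G)\}=\psi(G)$. Jensen's inequality gives

$$EL(\mu,q)\ge EU(\psi(G))-e_0.\tag{19}$$

The derivatives satisfy $0\le\psi_i'\le\sqrt{t_i}$ and $E\psi_i'(G_i)\ge c_i/2$. Let $W=(1-\delta)G+\delta\psi(G)$. By a change of variables and the bound $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the entropy of $W$ is

$$e_0+\sum_iE\log\big\{1+\delta(\psi_i'(G_i)-1)\big\}\ge e_0+\delta\sum_i(c_i/2-1)-\delta^2(d+\|t\|_1).$$

On the other hand, nonnegativity of KL divergence and convexity of $U$ bound this entropy above by

$$EU(W)\le(1-\delta)(e_0+\ell)+\delta EU(\psi(G)).$$

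Compare the last two displays, divide by $\delta$, and use (19). □
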